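# Feature Whitening Creates Traps in Linear Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The `De-bias & Feature-Whiten` (`DFW`) algorithm of Zhang, Toso, Anderson and Matni learns a shared rank-$r$ representation by averaging gradients that each task has whitened with its own covariance. We ask whether this whitening can create an attractor where the loss has only a saddle, and how much anisotropy that takes. Let $\kappa$ be the largest condition number of a task covariance. Without whitening, descent finds the true representation from almost every start whenever $\kappa<3$, in every rank. We prove that `DFW` acquires spurious attractors at $\kappa=1+\tilde\Theta(r^{-1/4})$, with upper and lower bounds that match up to logarithms. These attractors can capture nearly all initializations. For every $\kappa\in(1,3)$ and large dimension $d$, we construct a realizable instance with diverse tasks and $r=\mathrm{polylog}(d)$ on which randomly initialized `DFW` with small steps converges, with probability tending to one, to a representation at maximal distance from the truth. The unwhitened method solves the same instance almost surely. We also give a sharp warm-start condition for `DFW`.

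## 1 Introduction

Sharing features across related tasks is a standard way to learn from scarce data. In the linear model of this idea, task $t\in[T]$ generates

$$y=F_\star^{(t)}\Phi_\star x+w,\qquad x\in\mathbb R^d,\quad \Phi_\star\in\mathbb R^{r\times d},$$

and the goal is to recover the row space of $\Phi_\star$. Alternating minimization-descent (`AMD`) fits each head by least squares and then takes an averaged gradient step on the representation [2, 3]. To handle non-isotropic covariates, Zhang et al. [1] proposed `DFW`, in which each task multiplies its gradient by its inverse covariance before averaging. Their analysis is local. They observe that a good initialization often seems unnecessary, and leave open whether it is needed.

For one task, a whitened gradient is still a descent direction. An average of differently whitened gradients need not be. This raises a question about the whitening step itself: *can it turn a saddle of the loss into an attractor, and how far from isotropic must the data be for this to happen?*

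**Contributions:**

- We determine, up to logarithms, the condition number at which `DFW` acquires spurious attractors. It tends to $1$ at rate $r^{-1/4}$, whereas `AMD` has none below $3$.
- We show that these attractors capture random initializations, even when $r\ll d$ and the covariances are arbitrarily close to the identity. Hence `DFW` does need initialization, which answers the question of [1].
- We give a sharp warm-start condition that does not depend on task diversity.

**Theorem 1.1 (main result, informal).** *The smallest condition number at which `DFW` can converge to a wrong representation with positive probability is $1+r^{-1/4+o(1)}$. For each fixed condition number above $1$, the failure probability can tend to one.*

### 1.1 Related Work

**Linear representation learning:** The closest results are the local analyses of `DFW` [1] and of its KFAC refinement [4]. Ding, Du and Fang [5] analyze an unwhitened gradient method from random initialization under a restricted isometry condition. We know of no earlier result on the global dynamics of `DFW`.

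**Low-rank landscapes:** The constant $3$ is the familiar restricted isometry threshold $1/2$ for factorized low-rank recovery [6, 7]. We include a short proof for our setting and claim no novelty for it. Landscape results do not govern `DFW`, which is not a gradient method.

**Non-gradient dynamics:** Local updates in federated learning can displace fixed points [8] and produce cycles [9]. Asymmetric Jacobians are also known to create spurious attractors in games [10]. In our setting all tasks share a zero-loss minimizer, and the issue is how little asymmetry suffices. Our lower bound on the threshold uses Kahan's argument for nearly Hermitian matrices [11].

## 2 Problem Formulation

**Notation:** We write $U=\Phi^\top\in\mathbb R^{d\times r}$, with orthonormal columns, and identify $U$ with its span. The matrix $V$ is an orthonormal basis of $U^\perp$, and $P_{\mathcal S}$ is the orthogonal projector onto $\mathcal S$. The subspace distance is $\mathrm{dist}(U,U_\star)=\|V^\top U_\star\|\in[0,1]$. The constants $c,C$ and those hidden in $\lesssim$ are universal.

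**Instances.** Both algorithms sum over tasks and over output coordinates. We therefore describe an instance as a finite list of scalar tasks $(\theta,\Sigma)$ with positive weights, where $\theta\in U_\star$ is the regression vector and $\Sigma\succ0$ is the covariance. The symbol $\mathbb E$ denotes the weighted sum over this list. The weights need not sum to one, since they can be absorbed into the lengths of the vectors $\theta$.

We assume that $\mathbb E[\theta\theta^\top]$ has range $U_\star$. Its nonzero eigenvalues are the *task diversity* parameters. We let $\kappa$ be the largest condition number of any $\Sigma$.

**Algorithms.** The least-squares head and the loss are

$$f=(U^\top\Sigma U)^{-1}U^\top\Sigma\theta,\qquad \mathcal L(U)=\tfrac12\,\mathbb E\|\Sigma^{1/2}(\theta-Uf)\|^2 .$$

The population updates, each followed by orthonormalization, are

$$\texttt{AMD}:\ U_+=U+\eta\,\mathbb E[\Sigma(\theta-Uf)f^\top],\qquad \texttt{DFW}:\ U_+=U+\eta\,\mathbb E[(\theta-Uf)f^\top].$$

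*Sampled* `DFW` is Algorithm 1 of [1]. It computes $f$ on one fresh batch and replaces $\theta$ by the least-squares estimate from a second batch.

Rescaling a covariance does not affect `DFW`, and affects `AMD` only through that task's weight. We may thus assume $I\preceq\Sigma\preceq\kappa I$ when convenient. As $\eta\to0$, `DFW` is a consistent discretization of the flow

$$\dot U=(I-UU^\top)\,\mathbb E[\theta f^\top].\tag{1}$$

For small $\eta$, the algorithm and the flow have the same fixed points. A fixed point other than $U_\star$ is *spurious*.

**Definition 2.1 (Trapping threshold).** An instance *traps* `DFW` if, for all sufficiently small $\eta$, a positive-measure set of initializations converges to spurious fixed points. We let $\kappa_\star(r,d)$ be the infimum of $\kappa$ over such instances.

## 3 Global Behavior of Whitened Descent

We first record what happens without whitening (§3.1). We then identify the mechanism that stabilizes saddles (§3.2), build an instance that exploits it (§3.3), and state the main theorems (§3.4). Proofs are in Appendix A.

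### 3.1 The Unwhitened Baseline

**Proposition 3.1.** *If $\kappa<3$, then $U_\star$ is the only second-order critical point of $\mathcal L$. For all sufficiently small $\eta$, `AMD` converges to $U_\star$ from almost every initialization.*

### 3.2 Perils of Whitening Before Averaging

For each task, define

$$p=U^\top\theta,\quad q=V^\top\theta,\quad B=(U^\top\Sigma U)^{-1},\quad K=BU^\top\Sigma V,\quad A=V^\top\Sigma V-V^\top\Sigma UK .$$

Then $f=p+Kq$, and $U$ is a fixed point exactly when $\mathbb E[qf^\top]=0$.

**Lemma 3.2 (Linearization).** *At a fixed point, the Jacobian of (1) in the chart $X\mapsto\mathrm{span}(U+VX)$ is*

$$J(X)=\mathbb E\big[\,qq^\top AXB-Xpf^\top-q(KXf)^\top\big].\tag{2}$$

For isotropic data, $J$ is symmetric, and it has $m^2$ unstable modes when $U$ is orthogonal to $m$ true features and contains the rest. Anisotropy of size $\epsilon=\kappa-1$ can perturb $J$ by $\epsilon\sqrt m$, because each task may tilt its covariance along its own residual $q$. Stabilization should therefore require $m\gtrsim\epsilon^{-2}$. Such a large perturbation acts on only a few rows of $X$, and so reaches only about $r$ modes. This suggests $r\gtrsim m^2\gtrsim\epsilon^{-4}$. The next result proves this, with no assumption on the conditioning of the task diversity.

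**Proposition 3.3 (Instability).** *If $\kappa-1\le c\,r^{-1/4}(\log 2r)^{-1/2}$, then at every spurious fixed point $J$ has an eigenvalue with positive real part.*

### 3.3 A Nearly Isotropic Trap

Our construction gives each unstable mode a feedback controller. A *sensor* copies the mode into a chain of $\ell$ coordinates, an *amplifier* boosts it exponentially along the chain, and an *actuator* feeds it back with a negative sign. A *brake* keeps the missing features from being learned before the feedback takes hold.

Choose $\epsilon\in(0,\frac1{10}]$, $\bar c\in(0,1]$ and integers $\ell\ge2$, $k$, $m'$. Set $m=k+\ell$, $n=r-m$ and $\omega=200\ell$, and assume

$$k\ge16\omega^2\ell/\epsilon^2,\qquad m'\ge m,\qquad n\ge km',\qquad d\ge r+m',\qquad 6km'\omega\le\epsilon^3\bar c^{\,2}\,\mathrm e^{\ell-1}.\tag{3}$$

Split $\mathbb R^d=\mathcal M\oplus\mathcal G\oplus\mathcal N$ orthogonally, with $U_\star=\mathcal M\oplus\mathcal G$.

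- The space $\mathcal M$ of features that will be missed has orthonormal basis $e_1,\dots,e_k,s_1,\dots,s_\ell$.
- The space $\mathcal G$ has dimension $n$. Its orthonormal basis includes vectors $g_{ia}$ for $i\in[k]$, $a\in[m']$.
- The space $\mathcal N$ contains orthonormal vectors $w_1,\dots,w_{m'}$, whose span is $\mathcal W$.

Define $h>0$ by $\epsilon^3\bar c^{\,2}h^{\ell-1}=6km'\omega^\ell$. Put $\beta=\epsilon/\sqrt{nm}$, $\gamma=1-\beta m$, and

$$H=-\omega\sum_{j\le\ell}s_js_j^\top+h\sum_{j<\ell}s_{j+1}s_j^\top,\qquad S_i=\sum_a(g_{ia}w_a^\top+w_ag_{ia}^\top).$$

The instance consists of five families. Within a family, all indices, signs $\sigma=\pm1$ and vectors are independent and uniform.

1. **Amplifier** (total weight $1$). For $u\in\{\pm\sqrt k\,e_i\}$ and $v\in\{\sqrt\ell\,s_j\}$, take $\theta=u+v$ and $\Sigma=I+(uv^\top H+H^\top vu^\top)/k$.
2. **Sensor** (total weight $1$). Take $\theta=s_1$ and $\Sigma=I+\sigma\epsilon(e_is_1^\top+s_1e_i^\top-S_i)$.
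3. **Actuator** (total weight $k$). Take $\theta=e_i+\sigma g_{ia}$ and $\Sigma=I+\sigma\epsilon(w_as_\ell^\top+s_\ell w_a^\top)$.
4. **Brake** (total weight $1$). Let $u$ be $\pm\sqrt n$ times a basis vector of $\mathcal G$, and let $v$ be $\pm\sqrt m$ times a basis vector of $\mathcal M$. Take $\theta=u+v$ and $\Sigma=I-\beta(uv^\top+vu^\top)$.
5. **Anchors.** Each basis vector of $\mathcal G$ is a task with $\Sigma=I$. Its weight is $4-\gamma-1/m'$ if it is one of the $g_{ia}$, and $4-\gamma$ otherwise.

By (3), $h\le\mathrm e\,\omega$ and $\|H\|\le4\omega$. Hence every covariance satisfies $\|\Sigma-I\|\le\epsilon$, and $\kappa\le1+3\epsilon$. The task diversity parameters lie in $[2,5]$.

Call an $m$-dimensional subspace $W\subset\mathcal N$ *tuned* if the cosines $c_1,\dots,c_m$ of its principal angles with $\mathcal W$ satisfy $0.9\le c_a^2/\bar c^{\,2}\le1.1$.

**Proposition 3.4 (Capture).** *For every $m$-dimensional $W\subset\mathcal N$, the subspace $\mathcal G\oplus W$ is a fixed point at distance $1$ from $U_\star$.*

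*Moreover, let $\delta_0=c\,r^{-2}(8m)^{-2m}$ and let $\eta$ be sufficiently small. Suppose `DFW` starts at a point $X_0$ of the chart at $\mathcal G\oplus W$, with $W$ tuned, and its $j$-th step is perturbed by at most $\zeta_j$ in Frobenius norm. If $\|X_0\|_F+\sum_j\zeta_j\le\delta_0$, then the iterates converge to some $\mathcal G\oplus W'$ with $W'\subset\mathcal N$.*

### 3.4 Main Results

Propositions 3.3 and 3.4 locate the threshold.

**Theorem 3.5 (Trapping threshold).** *For all sufficiently large $r$ and all $d\ge r+\sqrt r$,*

$$c\,r^{-1/4}(\log r)^{-1/2}\ \le\ \kappa_\star(r,d)-1\ \le\ C\,r^{-1/4}(\log r)^{3/2}.$$

A random subspace has overlap only about $d^{-1/2}$ with $\mathcal W$. An amplifier of length $O(\log d)$ compensates for this loss, so the controller can be tuned to a typical initialization.

**Theorem 3.6 (Random initialization fails).** *Fix $\kappa_0\in(1,3)$ and $\delta>0$. For every sufficiently large $d$ there is an instance with $r=\lceil\log^{16}d\rceil$, at most $r^2$ tasks, $\kappa\le\kappa_0$, and task diversity parameters in $[2,5]$, for which the following hold from a uniformly random initialization and for every sufficiently small $\eta$.*

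1. *`AMD` converges to $U_\star$ almost surely.*
2. *With probability at least $1-\delta$, `DFW` converges to a subspace at distance $1$ from $U_\star$.*
3. *Claim 2 also holds for sampled `DFW` with independent Gaussian covariates and noise, if both batches at iteration $j$ have size at least $N_0j^3$. Here $N_0$ depends on the instance, the noise level, $\eta$ and $\delta$.*

A warm start avoids the traps if its quality is measured by a determinant.

**Proposition 3.7 (Sharp warm start).** *If $|\det(U_\star^\top U)|>\frac{\kappa-1}{\kappa+1}$, then the flow (1) started at $U$ converges to $U_\star$, as does `DFW` with sufficiently small steps. For every $r$ and $\kappa$, some instance has a spurious fixed point at which equality holds.*

**Remark 3.8 (Subspace distance need not contract).** Let $d=2r$ and $U_\star=\cos\alpha\,U+\sin\alpha\,V$, and let $u_1$ be the first column of $U$. For $a$ uniform on $\{\pm1\}^r$, take

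$$\theta=U_\star a,\qquad \Sigma=I-\tfrac{a_1}{3\sqrt r}\big(u_1a^\top V^\top+Vau_1^\top\big).$$

Then $\kappa=2$, all diversity parameters equal $1$, and

$$\mathbb E[qf^\top]=\sin\alpha\cdot\mathrm{diag}\big(\cos\alpha-\tfrac{\sqrt r}{3}\sin\alpha,\ \cos\alpha,\dots,\cos\alpha\big).$$

So a small step increases the first principal angle once $\sqrt r\tan\alpha>3$. The initialization radius in the one-step contraction theorem of [1], which is stated without dependence on $r$, must therefore shrink with $r$.

## 4 Small Examples

The constants in §3.3 are very large. Two exact computations show what happens in low dimension.

**Rank one: whitening helps.** We claim that $\kappa_\star(1,2)=3+2\sqrt2$. At a spurious fixed point, $\mathbb E[\theta f]\in U\cap U_\star=\{0\}$, so $\mathbb E[pf]=0$. Hence $\mathbb E[Kqf]=\mathbb Ef^2$, which is at most $\mathbb E(Kq)^2$ by Cauchy–Schwarz. In the basis $(U,V)$, formula (2) gives

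$$J\ \ge\ \mathbb E\big[q^2(\Sigma_{11}\Sigma_{22}-2\Sigma_{12}^2)/\Sigma_{11}^2\big].$$

Correlations between orthogonal directions are at most $\frac{\kappa-1}{\kappa+1}$, so $J>0$ when $\kappa<3+2\sqrt2$. As in Appendix A.5, this excludes trapping.

Conversely, take $U=(1,0)^\top$, $\theta=(0,1)^\top$, and two equally weighted covariances with unit diagonal and correlations $\pm\varrho$. Then $U$ is fixed and $J=1-2\varrho^2$, which is negative exactly when $\kappa=\frac{1+\varrho}{1-\varrho}>3+2\sqrt2$.

**Rank two: whitening already hurts.** In $\mathbb R^3$, take two tasks of weight $\frac12$ with

$$\Sigma_\pm=467I+u_\pm u_\pm^\top,\qquad u_\pm=(22,7,\pm20)^\top,\qquad\theta_\pm=(0,\mp1.51,1)^\top .$$

Here $\kappa=1400/467<3$, so `AMD` succeeds from almost every start. Let $U$ be the span of the first two coordinates, and put $\xi=(0.44,0.14)^\top$. Then $q=1$, $K=\pm\xi$ and $AB=1.4I-3.5\,\xi\xi^\top$. Thus $U$ is a fixed point, and

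$$J(X)=X\begin{pmatrix}0.5288&-0.2772\\1.0516&-0.5455\end{pmatrix}.$$

This matrix has trace $-0.0167$ and determinant greater than $0.003$. So $U$, which is at distance $1$ from $U_\star$, attracts `DFW` for small steps.

## 5 Discussion and Future Work

Whitening before averaging can destroy a benign optimization landscape, and in rank $r$ an anisotropy of $\tilde\Theta(r^{-1/4})$ is necessary and sufficient for this. The failure belongs to the algorithm, since the unwhitened method solves the same instances.

Our instances are worst-case and our theorems concern small steps, so they do not conflict with the experiments in [1]. Three questions remain. Theorem 3.5 leaves a gap of $\log^2r$. Below the threshold we exclude wrong limits but not cycles. Finally, we have not optimized the rank in Theorem 3.6.

## A Theoretical Analysis

### A.1 Preliminaries

We use three published facts.

- **(F1)** [12] If a $C^1$ self-map of a manifold has everywhere invertible differential, then only a null set of points converges to fixed points at which the differential has spectral radius above $1$.
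- **(F2)** [13] Let $\mathcal L$ be real-analytic. Suppose a sequence satisfies $\mathcal L(x_j)-\mathcal L(x_{j+1})\ge a\|\nabla\mathcal L(x_j)\|\,\|x_{j+1}-x_j\|$ for some $a>0$, and moves only when $\mathcal L$ decreases. Then any accumulation point is its limit.
- **(F3)** [14] If an $m\times m$ matrix $M$ has all eigenvalues in $\{\mathrm{Re}\,\lambda\le\alpha\}$, then $\|\mathrm e^{tM}\|\le\mathrm e^{\alpha t}\sum_{j<m}(2t\|M\|)^j/j!$ for $t\ge0$.

We also need a one-sided form of Kahan's argument [11].

**Lemma A.1.** *Let $M_0$ be a symmetric $D\times D$ matrix with positive part $M_0^+$. If $M_0+E$ has no eigenvalue with positive real part, then*

$$\|M_0^+\|_F\le2\|E\|_F,\qquad\|M_0^+\|\le(1+2\lceil\log_2D\rceil)\|E\|.$$

*Proof.* Work in a unitary basis in which $M_0+E$ is upper triangular, and let $E_L$ be the strictly lower part of $E$. The strictly lower part of $M_0$ is $-E_L$, and $(M_0)_{jj}\le-\mathrm{Re}\,E_{jj}$. Hence

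$$M_0\preceq-(E_L+E_L^*+\mathrm{Re}\,\mathrm{diag}E).$$

A dyadic partition writes $E_L$ as a sum of $\lceil\log_2D\rceil$ matrices, each made of submatrices of $E$ with disjoint rows and columns. So $\|E_L\|\le\lceil\log_2D\rceil\|E\|$. Both claims follow from Weyl's monotonicity principle. ∎

*Proof of Lemma 3.2.* To first order, the frames move to $U+VX$ and $V-UX^\top$, so $q$ changes by $-Xp$. Since $\theta-Uf=Vq-UKq$, we have $V^\top\Sigma(\theta-Uf)=Aq$. Differentiating $U^\top\Sigma(\theta-Uf)=0$ then shows that $f$ changes by $BX^\top Aq-KXf$. Differentiating $\mathbb E[qf^\top]$ gives (2). ∎

### A.2 Proof of Proposition 3.1

Normalize $I\preceq\Sigma\preceq\kappa I$ and absorb the weights. Let $U$ be second-order critical. Let $\Theta$, $F$ and $R$ have columns $\theta$, $f$ and $\Sigma(\theta-Uf)$. The first-order conditions are $U^\top R=0$ and $RF^\top=0$.

Suppose $R\ne0$. Let $(x,y)$ be its top singular pair, and let $v$ be the $r$-th left singular vector of $F$. Second-order optimality along $(U+taxv^\top,\,F+tvy^\top)$ gives $\kappa(a^2\sigma_r(F)^2+1)\ge2a\|R\|$ for every $a>0$. Hence $\sigma_r(F)\ge\|R\|/\kappa$.

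Put $b=\frac{\kappa+1}{2\kappa}\ge\frac1\kappa$. The singular values of $UF+bR$ are those of $F$ together with those of $bR$, so the $(r+j)$-th is at least $\sigma_j(R)/\kappa$. Since $\Theta$ has rank $r$ and $\|\Sigma^{-1}-bI\|\le\frac{\kappa-1}{2\kappa}$, the Eckart–Young theorem yields

$$\|R\|_F/\kappa\ \le\ \|\Theta-UF-bR\|_F\ \le\ \tfrac{\kappa-1}{2\kappa}\|R\|_F .$$

This forces $\kappa\ge3$. So $R=0$ and $U=U_\star$.

`AMD` is gradient descent with a retraction for the analytic function $\mathcal L$ on the compact Grassmannian. For small $\eta$, every run converges to a critical point by (F2), and almost every run avoids the strict saddles by (F1). ∎

### A.3 Proof of Proposition 3.3

Normalize $I\preceq\Sigma\preceq\kappa I$ and let $\epsilon=\kappa-1\le\frac12$. Then $\|A-I\|$, $\|B-I\|$ and $\|K\|$ are at most $\epsilon$, and $\|B\|\le1$.

Put $Q=\mathbb E[qq^\top]$, $G=\mathbb E[ff^\top]$ and $m=\mathrm{rank}\,Q=r-\dim(U\cap U_\star)\ge1$. Rescale the weights so that $\|Q\|=1$, and let $\mu=\mathrm{tr}\,Q\le m$. We restrict $J$ to its invariant subspace of matrices with columns in $\mathrm{range}(Q)$, which has dimension $mr$. There we write $J=J_0+\Delta$, where $J_0X=QX-XG$ is symmetric.

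**The symmetric part is unstable.** At a fixed point, the columns of $\mathbb E[\theta f^\top]$ lie in $U\cap U_\star$. So there are $m$ orthonormal vectors $z$ with $z^\top\mathbb E[pf^\top]=0$. Each satisfies $\mathbb E(z^\top f)^2=\mathbb E[(z^\top Kq)(z^\top f)]$, and hence $z^\top Gz\le\mathbb E(z^\top Kq)^2$.

Therefore the $m$ smallest eigenvalues of $G$ sum to at most $\epsilon^2\mu$. It follows that $J_0$ has an eigenvalue of at least $1-\epsilon^2$, and has $m^2$ eigenvalues summing to at least $m\mu(1-\epsilon^2)$. Thus

$$\|J_0^+\|\ge\tfrac12,\qquad\|J_0^+\|_F\ge\tfrac\mu2.\tag{4}$$

**The perturbation is small.** We have no bound on $\|G\|$, so we pass to resolvents. Set $x=\epsilon^2\mu$, $\tau=2+128x$ and $\mathcal R=(\tau-J_0)^{-1/2}$. Then $\|\mathcal R\|^2\le2/\tau$. From (2) and $p=f-Kq$,

$$\langle Y,\Delta X\rangle=\mathbb E\langle Yf,XKq\rangle+\mathbb E\langle Y^\top q,\,BX^\top Aq-X^\top q\rangle-\mathbb E\langle K^\top Y^\top q,Xf\rangle .$$

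The quadratic form of $\tau-J_0$ dominates both $\mathbb E\|Xf\|^2$ and $\mathbb E\|X^\top q\|^2$. So $X\mapsto(\mathcal RX)f$ and $X\mapsto(\mathcal RX)^\top q$ are contractions into $L^2(\mathbb E)$.

For each task, the other three maps

$$X\mapsto XKq,\qquad X\mapsto BX^\top Aq-X^\top q,\qquad Y\mapsto K^\top Y^\top q$$

have rank at most $r$, and norms at most $\epsilon\|q\|$, $2\epsilon\|q\|$ and $\epsilon\|q\|$. A family of maps of rank at most $r$ and norm at most $a\|q\|$ defines a map into $L^2(\mathbb E)$ with norm at most $a\sqrt\mu$ and Frobenius norm at most $a\sqrt{r\mu}$. Hence $\mathcal D=\mathcal R\Delta\mathcal R$ satisfies

$$\|\mathcal D\|\le\nu,\qquad\|\mathcal D\|_F\le\nu\sqrt r,\qquad\nu:=4\sqrt{2x/\tau}\le\tfrac12 .$$

Let $\varphi(\lambda)=\tau^2/(\tau-\lambda)-\tau$. Then $E:=\varphi(J)-\varphi(J_0)=\tau^2\mathcal R\mathcal D(I-\mathcal D)^{-1}\mathcal R$, and so

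$$\|E\|^2\le(4\tau\nu)^2\lesssim x(1+x),\qquad\|E\|_F^2\lesssim r\,x(1+x).\tag{5}$$

**Conclusion.** Suppose $J$ has no eigenvalue with positive real part. The function $\varphi$ preserves the closed left half-plane, and $\varphi(\lambda)\ge\lambda$ on $[0,1]$. Applying Lemma A.1 to $\varphi(J_0)+E$, with (4) and (5), gives

$$1\lesssim x(1+x)\log^2(2r),\qquad x^2/\epsilon^4=\mu^2\lesssim r\,x(1+x).$$

The first inequality implies $\frac{x}{1+x}\gtrsim\log^{-2}(2r)$. The second says $\epsilon^4r\gtrsim\frac x{1+x}$. Together they give $\epsilon\gtrsim r^{-1/4}(\log2r)^{-1/2}$. ∎

### A.4 Proof of Proposition 3.4

**Fixed points.** Suppose $U\perp\mathcal M$. Amplifier and sensor tasks have $f=0$, actuator tasks have $f=\sigma U^\top g_{ia}$, and brake tasks have $f=\gamma U^\top u$. The anchor weights were chosen so that

$$\mathbb E[\theta f^\top]=4P_{\mathcal G}U\qquad\text{whenever }U\perp\mathcal M.\tag{6}$$

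So each $\mathcal G\oplus W$ is fixed. It is orthogonal to $\mathcal M\subset U_\star$, and hence at distance $1$.

**The Jacobian.** View $X$ as a linear map from $U=\mathcal G\oplus W$ to $U^\perp$. Let $P_e=\sum_ie_ie_i^\top$ and $\bar S_i=P_US_iP_U$. By (6), the middle term of (2), summed over all families, is $-4XP_{\mathcal G}$. The other two terms vanish for the anchors. The remaining families contribute as follows.

*Amplifier.* Here $f=0$, $B=I$ and $Aq=\Sigma\theta$. The contribution is

$$\mathbb E[\theta\theta^\top\Sigma]X=\big(P_{\mathcal M}+H-\tfrac{\omega\ell}{k}P_e\big)X .$$

*Sensor.* Here $f=0$, $Aq=s_1+\sigma\epsilon e_i$ and $B=(I-\sigma\epsilon\bar S_i)^{-1}$. The contribution is

$$\tfrac1k\sum_is_1\big(s_1^\top X+\epsilon^2e_i^\top X\bar S_i\big)(I-\epsilon^2\bar S_i^2)^{-1}.$$

*Actuator.* Here $Aq=q=e_i$, $B=I$, $f=\sigma g_{ia}$ and $K=\sigma\epsilon P_Ww_as_\ell^\top$. The contribution is

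$$P_eX-\tfrac{\epsilon}{m'}\sum_{i,a}(s_\ell^\top Xg_{ia})\,e_i(P_Ww_a)^\top .$$

*Brake.* Here $q=v$, $Aq=(1-\epsilon^2)v$, $B=I$, $f=\gamma u$ and $K=-\beta uv^\top$. The contribution is

$$P_{\mathcal M}X\big((1-\epsilon^2)I+\beta\gamma P_{\mathcal G}\big).$$

These expressions are unchanged if the same rotation is applied to the index $a$ of $w_a$ and of $g_{ia}$. We may therefore assume $P_Ww_a=c_a\bar w_a$ for $a\le m$, where $(\bar w_a)$ is an orthonormal basis of $W$, and $P_Ww_a=0$ for $a>m$.

Label the entries of $X$ by pairs (row, column). Entries with row in $\mathcal N$ and column in $W$ parametrize the fixed points $\mathcal G\oplus W'$. Call these entries $y$, and call the rest $z$. Then $J(y,z)=(0,J_\perp z)$, and the diagonal of $J_\perp$ is:

- $\rho:=3-\epsilon^2-\omega\ell/k\in[0,3]$ at $(e_i,\bar w_a)$;
- at most $-0.9$ in rows $e_i$ or $\mathcal N$, with column in $\mathcal G$;
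- within $4$ of $-\omega$ in the rows $s_j$.

The only off-diagonal couplings are:

- $(s_j,\cdot)\to(s_{j+1},\cdot)$, with weight $h$;
- $(e_i,\bar w_a)\to(s_1,g_{ia})$ and $(e_i,g_{ia})\to(s_1,\bar w_a)$, with weight $\frac{\epsilon^2c_a}{k(1-\epsilon^2c_a^2)}$;
- $(s_\ell,g_{ia})\to(e_i,\bar w_a)$, with weight $-\epsilon c_a/m'$.

**Stability.** The only cycles in this graph are the disjoint loops

$$(e_i,\bar w_a)\to(s_1,g_{ia})\to\dots\to(s_\ell,g_{ia})\to(e_i,\bar w_a).$$

Eigenvalues that do not come from a loop are diagonal entries, and are at most $-0.9$. Write $-\omega_1,\dots,-\omega_\ell$ for the diagonal entries along the chain of a loop. By the definition of $h$, its eigenvalues solve

$$\lambda=\rho-\Gamma\prod_j(1+\lambda/\omega_j)^{-1},\qquad\Gamma=\frac{6\,c_a^2}{\bar c^{\,2}(1-\epsilon^2c_a^2)}\prod_j\frac{\omega}{\omega_j}\in[5,7].$$

Suppose $\mathrm{Re}\,\lambda\ge-\frac12$. Since $\omega_j\ge196\ell$, the product $\prod_j(1+\lambda/\omega_j)^{-1}$ has modulus at most $1.01$, so $|\lambda|\le11$. Then $\sum_j|\lambda|/\omega_j\le11/196$, so that product is within $0.06$ of $1$. This gives $\mathrm{Re}\,\lambda\le3-5+0.42$, a contradiction.

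Thus all eigenvalues of $J_\perp$ have real part below $-\frac12$. Each connected component of the graph has at most $m$ vertices, and its block has norm at most $5\omega\le m$. By (F3),

$$\|\mathrm e^{tJ_\perp}\|\le L\,\mathrm e^{-t/4},\qquad L=(8m)^m .$$

**Capture.** Write $|\cdot|$ for the Frobenius norm, and put $|z|_*=\sup_{t\ge0}\mathrm e^{t/4}|\mathrm e^{tJ_\perp}z|$. Then $|z|\le|z|_*\le L|z|$.

In the chart, a perturbed step is $X_+=X+\eta F_\eta(X)+\xi$ with $|\xi|\lesssim\zeta$. Here $F_\eta$ is smooth in $(X,\eta)$, $F_\eta(y,0)=0$, and $F_0$ is the vector field of (1). Each task contributes $O(\|\theta\|^2)$ to the first two derivatives of $F_0$, so these derivatives are $O(r)$.

Consequently, if $|X|\le c_1/(rL)$ for a small universal $c_1$ and $\eta$ is small, then $|F_\eta(X)|\lesssim r|z|$, and the $z$-component of $F_\eta(X)$ is within $|z|/(16L)$ of $J_\perp z$. In this region,

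$$|z_+|_*\le(1-\eta/8)|z|_*+L|\xi| .$$

Summing gives $\sum_j\eta|z_j|\lesssim L\delta_0$, so the whole path has length $O(rL\delta_0)$. For $\delta_0=c\,(rL)^{-2}$, the path stays in the region and converges to a point with $z=0$. By compactness, the bound on $\eta$ can be taken uniform in $W$. ∎

### A.5 Proof of Theorem 3.5

**Lower bound.** The Jacobian at $U_\star$ is $X\mapsto-X\,\mathbb E[pp^\top]$, which is invertible. So $U_\star$ is an isolated fixed point, and the spurious fixed points form a compact set. Under the hypothesis of Proposition 3.3, the largest real part of an eigenvalue of $J$ is bounded away from zero on this set. The differential of `DFW` there is $I+\eta J+O(\eta^2)$. For small $\eta$, the update is also a local diffeomorphism, so (F1) excludes trapping.

**Upper bound.** Take

$$m=m'=\lfloor\sqrt r\rfloor,\quad\ell=\lceil3\log r\rceil,\quad k=m-\ell,\quad\bar c=1,\quad\epsilon=4\omega\sqrt{\ell/k}\lesssim r^{-1/4}(\log r)^{3/2}.$$

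For large $r$, condition (3) holds, because $6km'\omega/\epsilon^3\le r^2\le\mathrm e^{\ell-1}$. The subspace $W=\mathcal W$ is tuned, so Proposition 3.4 gives an open set of trapped initializations. ∎

### A.6 Proof of Theorem 3.6

Take

$$\epsilon=\min\{\tfrac1{10},\tfrac{\kappa_0-1}{3}\},\quad\ell=\lceil2\log d\rceil,\quad k=\lceil16\omega^2\ell/\epsilon^2\rceil,\quad m'=m^2,\quad\bar c^{\,2}=m'/d .$$

For fixed $\epsilon$ and large $d$, we have $m\asymp\log^3d$ and (3) holds. There are $O(rm)\le r^2$ tasks. Claim 1 is Proposition 3.1.

For the other claims, we follow the flow until time $t_1=m\log^2m$. We will use that

$$b:=\beta n=\epsilon\sqrt{n/m}\asymp\log^{6.5}d\ \gg\ mt_1 .$$

**The brake.** Define

$$Z=P_{\mathcal M}U,\qquad\Omega=U^\top P_{\mathcal G}U,\qquad\mathcal E=\mathbb E[\theta f^\top]-4P_{\mathcal G}U .$$

Each family is invariant, up to the sign of $\theta$, under the reflection $I-2P_{\mathcal M}$. So, for fixed $U-Z$, the matrix $P_{\mathcal G}\mathcal E$ is even in $Z$ and $P_{\mathcal M}\mathcal E$ is odd. The matrix $U-Z$ is orthonormal up to $O(|Z|^2)$. Hence (6) and Taylor expansion give, for small $|Z|$,

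$$|\mathcal E|\lesssim r|Z|,\qquad|P_{\mathcal G}\mathcal E|\lesssim r|Z|^2 .\tag{7}$$

Families 1–3 together have $\mathbb E\|\theta\|^2\le4m$, so they contribute $O(m|Z|)$ to $P_{\mathcal M}\mathcal E$. The anchors contribute nothing. For a brake task, put $\bar u=U^\top u$ and $\bar v=Z^\top v$. Then

$$f=\big(I-\beta(\bar u\bar v^\top+\bar v\bar u^\top)\big)^{-1}\big(\gamma\bar u+(1-b)\bar v\big).$$

Expanding, the brake contributes

$$\mathbb E[vf^\top]=Z\big[(1-b+\beta\gamma\,\mathrm{tr}\,\Omega)I+\beta\gamma\Omega\big]+O(r|Z|^2).$$

Now $\beta\gamma\,\mathrm{tr}\,\Omega\le b\|\Omega\|$ and $\dot Z=P_{\mathcal M}\mathcal E-4Z\Omega-ZU^\top\mathcal E$. Therefore

$$\tfrac{d}{dt}|Z|\le\big(Cm+Cr|Z|-b(1-\|\Omega\|)\big)|Z| .\tag{8}$$

**A conserved component.** Let $Y$ solve $\dot Y=(4P_{\mathcal G}+\mathcal EU^\top)Y$ with $Y(0)=U(0)$. Then $Y(t)$ spans $U(t)$. The columns of $\mathcal E$ lie in $U_\star$, so $Y_{\mathcal N}:=P_{\mathcal N}Y$ is constant in time. Define

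$$\Xi(t)=\mathrm e^{-4t}P_{\mathcal G}Y(t),\qquad W(t)=Y_{\mathcal N}\ker\Xi(t).$$

Realize $U(0)$ by orthonormalizing a Gaussian matrix, and recall that $r=d^{o(1)}$. Standard Gaussian singular value bounds show that the following hold with probability tending to one.

- The projections of $U(0)$ onto $\mathcal M$, $\mathcal G$ and $\mathcal W$ have Frobenius norm at most $d^{-1/2+o(1)}$. In particular, all singular values of $Y_{\mathcal N}$ are $1-o(1)$.
- The $n$-th singular value of $\Xi(0)$ is at least $d^{-1/2-o(1)}$.
- All cosines between $W(0)$ and $\mathcal W$ are $(1+o(1))\bar c$. This uses $m'\gg m$ and the fact that, by rotational invariance, $W(0)$ is a uniformly random $m$-dimensional subspace of $\mathcal N$.

We condition on these events.

**The missing features are suppressed.** As long as $t\le t_1$ and $|Z(t)|\le2|Z(0)|$, the bounds (7) and Grönwall's inequality give $\|Y(t)\|\le2\mathrm e^{4t}$. Since $\dot\Xi=\mathrm e^{-4t}P_{\mathcal G}\mathcal EU^\top Y$, they also give

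$$\|\Xi(t)-\Xi(0)\|\le d^{-1+o(1)} .\tag{9}$$

For $t\le1$, this implies $\|\Omega\|=o(1)$, so (8) yields $|Z(t)|\le\mathrm e^{-bt/2}|Z(0)|$. For $1\le t\le t_1$, (8) and $\|\Omega\|\le1$ yield

$$|Z(t)|\le\mathrm e^{-b/2+Cmt_1}|Z(0)|\le\mathrm e^{-b/4}|Z(0)| .$$

So $|Z|$ never reaches $2|Z(0)|$, and these bounds hold up to time $t_1$.

**Arrival at a trap.** By (9) and the bound on $\sigma_n(\Xi(0))$, the kernel of $\Xi$ moves by at most $d^{-1/2+o(1)}$. Since $\|P_{\mathcal W}Y_{\mathcal N}\|\le d^{-1/2+o(1)}$, the cosines with $\mathcal W$ change by $o(\bar c)$. Hence $W(t_1)$ is tuned.

For a unit vector $g\in\mathcal G$, take $x=\mathrm e^{-4t_1}\Xi(t_1)^\dagger g$. Then $\|x\|\le d\,\mathrm e^{-4t_1}$ and

$$Y(t_1)x=g+Y_{\mathcal N}x+P_{\mathcal M}Y(t_1)x .$$

For $x\in\ker\Xi(t_1)$, the same identity holds with $g=0$. In both cases $\|P_{\mathcal M}Yx\|\le|Z|\,\|Yx\|$. Therefore the Frobenius distance from $U(t_1)$ to $\mathcal G\oplus W(t_1)$ is

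$$O\big(\sqrt r\,(\mathrm e^{-b/4}+d\,\mathrm e^{-4t_1})\big).$$

This is $o(\delta_0)$, since $\delta_0\ge\mathrm e^{-3m\log m}$ for large $d$.

**Discrete and sampled updates.** As $\eta\to0$, iterate $\lceil t_1/\eta\rceil$ of `DFW` tends to $U(t_1)$, uniformly in the initialization. Proposition 3.4 now proves claim 2.

For claim 3, fix such an $\eta$. Near the population moments, the sampled update is a smooth function of the sample second moments, uniformly in $U$. Put $N_j=N_0j^3$. At iteration $j$, these moments are within $N_j^{-2/5}$ of their means except with probability $O(\exp(-aN_j^{1/5}))$, where the constants depend on the instance and the noise level. Both the errors and the failure probabilities are summable in $j$, and both sums tend to zero as $N_0\to\infty$. So, for large $N_0$ and with probability as close to one as desired, the sampled iterates reach the same neighborhood, and Proposition 3.4 applies again. ∎

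### A.7 Proof of Proposition 3.7

The residual $\theta-Uf=Vq-UKq$ is mapped into $U^\perp$ by $\Sigma$. By Kantorovich's inequality, the angle between a vector and its image under $\Sigma$ has tangent at most $\chi=\frac{\kappa-1}{2\sqrt\kappa}$. Hence $\|Kq\|\le\chi\|q\|$.

Let $D=U_\star^\top U$ and $S=V^\top U_\star$, and let $\alpha$ be the largest principal angle. Then $q=SD^{-\top}p$ and $\|D^{-1}S^\top\|=\tan\alpha$. Along (1) we have $\dot D=S^\top\mathbb E[qf^\top]$, so

$$\tfrac d{dt}\log|\det D|=\mathbb E\big[(p+Kq)^\top D^{-1}S^\top q\big]\ \ge\ (1-\chi\tan\alpha)\,\mathbb E\|q\|^2 .$$

Since $\cos\alpha\ge|\det D|>\frac{\kappa-1}{\kappa+1}$, we have $\chi\tan\alpha<1$. The determinant therefore increases, which keeps $1-\chi\tan\alpha$ bounded away from zero. As $\mathbb E\|q\|^2$ vanishes only at $U_\star$, the flow converges to $U_\star$. The Jacobian there is negative definite, so `DFW` with small steps follows the flow into a contracting neighborhood and also converges.

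For sharpness, take $\Sigma=\mathrm{diag}(1,\kappa)$, $\theta\propto(\sqrt\kappa,1)^\top$ and $U\propto(\sqrt\kappa,-1)^\top$. Then $f=0$, so $U$ is fixed, and $|U_\star^\top U|=\frac{\kappa-1}{\kappa+1}$. For general $r$, append $r-1$ coordinates of unit variance to both $U$ and $U_\star$, with one task along each. ∎
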